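\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\prob{\mathbb{P}}
\def\expt{\mathbb{E}}
\def\real{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\dmax}{\Delta_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\newcommand\oprocend{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{Multiarmed Bandits with a Correlated Gaussian Prior:\\ Optimal Regret and the Price of Inaccuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

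\begin{abstract}
We study the Gaussian multiarmed bandit (MAB) problem with a correlated Gaussian prior that may be wrong. The regret bound of Srivastava, Reverdy and Leonard for the correlated upper credible limit (UCL) algorithm has a logarithmic term that gains nothing from correlation, and a penalty that is exponential in the error of the prior. We propose a planned UCL algorithm whose leading term is $(1+\eps)\cC_T$, where $\cC_T$ is the value of a convex program determined by the gaps and the prior covariance. Its penalty is of order $e^{(1+\eps)B^2/2}$, where $B$ is at most the Mahalanobis error of the prior. We prove that no policy can improve the leading term without raising the exponent of the penalty. Both bounds are nonasymptotic and hold for every prior covariance.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In a MAB problem, an agent repeatedly selects one of $N$ arms and receives a noisy reward. Its regret is the expected reward lost by not always selecting the best arm. In applications such as spatial search, there are many arms, and neighboring arms are believed to be alike. A correlated prior expresses this belief and lets one observation inform the agent about many arms. The same prior can mislead the agent when the belief is false.

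We ask how much regret a given prior can save, and what must be risked to obtain the saving.

Lai and Robbins~\cite{LR} showed that a policy that does well on every instance must, asymptotically, select an arm with gap $\Delta_i$ at least $2\Delta_i^{-2}\log T$ times in $T$ steps when the rewards are Gaussian with unit variance. Kaufmann \emph{et al.}~\cite{KCG} introduced Bayes-UCB, and Kaufmann~\cite{Kau} proved its asymptotic optimality for a broad class of independent priors. In this limit the prior leaves no trace in the leading term. Atsidakou \emph{et al.}~\cite{Ats} gave finite-time bounds on the regret averaged over the prior, and Liu and Li~\cite{LL} studied Thompson sampling under good and bad priors.

Reverdy \emph{et al.}~\cite{RSL} studied Gaussian Bayes-UCB under the name UCL and observed the benefit of spatial priors. Our starting point is the work of Srivastava, Reverdy and Leonard~\cite{SRL}, who proposed a correlated UCL algorithm and stated a regret bound for an arbitrary Gaussian prior. Their simulations show regret below the Lai--Robbins curve. The logarithmic term of their bound, however, is more than four times that curve, whatever the correlation.

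Exact constants are known when the structure is certain to be correct. Graves and Lai~\cite{GL} expressed the optimal constant as an allocation program. Lattimore and Szepesv\'ari~\cite{LS17} attained it for linear bandits, and general structures are treated in~\cite{CMP,DSK,WF}. A nondegenerate Gaussian prior excludes no vector of means, so this theory returns the Lai--Robbins constant for it. Wagenmaker \emph{et al.}~\cite{WKJ} used experimental design to obtain finite-time bounds for linear bandits, without exact constants. Shekhar and Javidi~\cite{SJ} gave instance-dependent upper and lower bounds for kernel bandits with a known norm bound; these do not match in general. For offline data whose bias is bounded arm by arm, see Cheung and Lyu~\cite{CL} and Prevost \emph{et al.}~\cite{Pre}. The latter obtain exact constants and also examine an incorrect bias bound. We know of no earlier result that determines the optimal regret for a correlated prior of unknown accuracy.

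We make two contributions. First, we propose a planned UCL algorithm that improves both terms of~\cite[Theorem~8]{SRL}. Its leading term is $(1+\eps)\cC_T$, where $\cC_T$ never exceeds the Lai--Robbins term and can be smaller by a factor of order $N$. Its penalty involves a smaller measure of error. A change of algorithm is needed: we show that the correlated UCL algorithm can lose a factor of order $N$, and can exceed the bound stated for it.

Second, we prove a matching lower bound for all policies. This identifies the exact trade-off between the leading term and the exponent of the penalty. It also shows that the horizon must be known in order to attain the optimum.

Section~\ref{sec:review} fixes notation and reviews the bound of~\cite{SRL}. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusions} lists open questions. The two theorems are proved in the appendices.

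\section{MAB Problem and Correlated UCL Algorithm}\label{sec:review}

\subsection{The MAB problem}

Let $N,T\ge2$. Arm $i$ yields independent $\mathcal N(m_i,1)$ rewards; any known common variance reduces to this case by scaling. The vector $m\in\real^N$ is fixed and unknown. Let $i^*$ be an optimal arm, let $\Delta_i=m_{i^*}-m_i$, and let $n_i(t)$ count the selections of arm $i$ up to time $t$. We write $\dmin$ and $\dmax$ for the smallest and largest positive gaps, and set
\[
R_T=\sum_i\Delta_i\expt[n_i(T)],\qquad
\cL_T=\sum_{i:\Delta_i>0}\frac{2\log T}{\Delta_i},\qquad
D=\dmax+\frac1{\dmin}.
\]
Thus $R_T$ is the regret and $\cL_T$ is the Lai--Robbins term.

The agent models the means by $\theta\sim\mathcal N(\mu_0,\Sigma_0)$, with $\Sigma_0$ positive definite and $\Lambda_0=\Sigma_0^{-1}$. An \emph{allocation} is a vector $w\in\real_{\ge0}^N$, and $|w|=\sum_iw_i$. To \emph{play} an integer allocation is to select each arm $i$ exactly $w_i$ times. The resulting posterior precision and covariance are
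\[
\Lambda(w)=\Lambda_0+\diag(w),\qquad \Sigma(w)=\Lambda(w)^{-1}.
\]
Let $\sigma_i^2(w)=\Sigma(w)_{ii}$, let $e_i$ be the $i$-th unit vector, and write $\|u\|_V^2=u^\top Vu$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:var}
1/\sigma_i^2(w)=\min\{\|u\|_{\Lambda(w)}^2: u_i=1\}.
\end{equation}
Hence $1/\sigma_i^2$ is a nondecreasing, concave and homogeneous function of the precision matrix, and $1/\sigma_i^2(w+se_i)=1/\sigma_i^2(w)+s$.

\subsection{The correlated UCL algorithm}

The algorithm of~\cite{SRL} first samples until every posterior variance is at most $1/\nu$, where $\nu\le1$. It then maximizes the index
\[
Q_i(t)=\mu_i(t)+\sigma_i(t)\Big(\sum_j\rho_{ij}^2(t)\Big)^{1/2}\Phi^{-1}\Big(1-\frac1{K_0t^a}\Big),
\]
formed from the posterior means, standard deviations and correlations. Here $\Phi$ is the standard normal distribution function, $K_0>1$ and $a>4/3$. Theorem~8 of~\cite{SRL} bounds the expected number of selections of a suboptimal arm after initialization by
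\begin{equation}\label{eq:old}
\max\big\{1,\lceil 8\Delta_i^{-2}\log(K_0T^a)-\nu\rceil\big\}+\hat n_i .
\end{equation}
The term $\hat n_i$ is at least $e^{2\beta_{i^*}^2/(3a)}+e^{2\beta_i^2/(3a)}$, where
\[
\beta_i=\sqrt{\frac{1+(\Lambda_0)_{ii}}{\nu}}\sum_{j,k}|(\Lambda_0)_{kj}|\,|\mu_{0,j}-m_j|.
\]
When $\mu_0=m$, the term $\hat n_i$ depends only on tuning constants. The leading term of the corresponding regret bound is $4a\cL_T$.

\section{Correlated Gaussian MAB Problem: Upper Bound}\label{sec:upper}

\subsection{Three measures of a prior}

\noindent\bit{Exploration cost.} When $i^*$ is unique, define
\begin{equation}\label{eq:program}
\begin{split}
\cC_T=\min\Big\{\sum_i\Delta_iw_i:\ & w\ge0,\ w_{i^*}=0,\ \ 2\sigma_j^2(w+te_{i^*})\log t\le\Delta_j^2\\
&\text{for all } j\ne i^* \text{ and } t\in\{1,\dots,T\}\Big\}.
\end{split}
\end{equation}
By~\eqref{eq:var}, this program is convex and $w_j=2\Delta_j^{-2}\log T$ is feasible. Hence $\cC_T\le\cL_T$. The program is a regularized, finite-time relative of the one in~\cite{LS17}. It has a constraint at each $t$ because the optimal arm gives free information about the others, but only $t$ of its rewards are available at time $t$.

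\medskip\noindent\bit{Inaccuracy.} Define
\[
B=B(m)=\sup\Big\{\frac{|x^\top\Lambda_0(m-\mu_0)|}{\|x\|_{\Lambda_0}}:\ x=\Sigma(w)e_i,\ w\ge0,\ 1\le i\le N\Big\}.
\]
The numerator is the absolute bias of the posterior mean of arm $i$. The denominator is the standard deviation this bias would have if $m$ were drawn from the prior. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:B}
B(m)\le\|m-\mu_0\|_{\Lambda_0},\qquad B(m+u)\le B(m)+\|u\|_{\Lambda_0}.
\end{equation}
Multiplying $\Lambda_0$ by $\lambda>0$ preserves the set of directions $x$, and so multiplies $B^2$ by $\lambda$.

\medskip\noindent\bit{Effective number of arms.} Let $d(v)$ be the largest size of a set $S$ of arms such that $\Var(\theta_i\mid\theta_j,\ j\in S\setminus\{i\})\ge v$ for every $i\in S$. If the arms split into $J$ groups within which $\Var(\theta_i-\theta_j)<v$, then $d(v)\le J$. For an exponential kernel on a bounded region, $d(v)$ therefore stays bounded however many arms are placed in the region. Our remainder terms are values of the nondecreasing function
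\[
\cE(L)=D\,L\;d\big(\min\{1,\dmin^2\}/L\big)\le NDL .
\]

\subsection{The planned UCL algorithm}

The algorithm rests on two lemmas. The first uses the decomposition of the posterior variance found in Vakili \emph{et al.}~\cite{Vak}.

\begin{lemma}[\bit{Coverage of credible limits}]\label{lem:cover}
Let $\mu$ be the posterior mean computed from the prior and one play of a fixed integer allocation $w$. For every $i$, every $L>0$ and either sign,
\[
\prob\big(\pm(\mu_i-m_i)\ge\sqrt{2L}\,\sigma_i(w)\big)\le e^{B^2/2-L}.
\]
\end{lemma}
\begin{proof}
With $x=\Sigma(w)e_i$, we have $\mu_i-m_i=x^\top\Lambda_0(\mu_0-m)+x^\top\xi$, where $\xi\sim\mathcal N(0,\diag(w))$. Put $p=\|x\|_{\Lambda_0}$ and $q=\|x\|_{\diag(w)}$, so that $p^2+q^2=\sigma_i^2(w)$. For a standard normal $Z$,
\[
\pm(\mu_i-m_i)\le pB+qZ\le\sigma_i(w)\sqrt{B^2+Z_+^2}.
\]
If $2L>B^2$, the event requires $Z\ge\sqrt{2L-B^2}$, and the Gaussian tail bound applies. Otherwise the asserted bound is at least one.
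\end{proof}

For a set $A$ of arms and $v\in(0,1]$, let $w(A,v)$ maximize
\[
\log\det\Lambda(w)-|w|\log(1+v)
\]
over integer allocations supported on $A$. A maximizer exists because the objective tends to $-\infty$ with $|w|$. The next proof combines the argument of Kiefer and Wolfowitz~\cite{KW} with a determinantal point process~\cite{KT}.

\begin{lemma}[\bit{Cost of reducing variances}]\label{lem:design}
The allocation $w=w(A,v)$ satisfies $\sigma_i^2(w)\le v$ for all $i\in A$, and $|w|\le4d(v/4)/v$.
\end{lemma}
\begin{proof}
We have $\det\Lambda(w\pm e_i)=(1\pm\sigma_i^2(w))\det\Lambda(w)$. Comparing $w$ with $w+e_i$ proves the first claim. Comparing it with $w-e_i$ gives $\sigma_i^2(w)\ge v/(1+v)\ge v/2$ whenever $w_i\ge1$.

Draw a random set $S$ with probability $\pi(S)=Z^{-1}\det(\Sigma_{0,S})\prod_{i\in S}w_i$, where $\Sigma_{0,S}$ is the principal submatrix. Expansion in principal minors gives $Z=\det(I+\Sigma_0\diag(w))=\det\Sigma_0\det\Lambda(w)$. Therefore
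\[
\prob(i\in S)=w_i\,\partial_{w_i}\log Z=w_i\sigma_i^2(w)\ge w_iv/2 .
\]
For $i\in S$, the variance of $\theta_i$ given the other members of $S$ is $V_i(S)=\det\Sigma_{0,S}/\det\Sigma_{0,S\setminus\{i\}}$. Since $\pi(S)=w_iV_i(S)\pi(S\setminus\{i\})$, we get $\prob(i\in S,\ V_i(S)<v/4)\le w_iv/4$. The set $S'=\{i\in S:V_i(S)\ge v/4\}$ thus has expected size at least $|w|v/4$. Conditioning on fewer arms cannot reduce a variance, so $|S'|\le d(v/4)$ always.
\end{proof}

The algorithm takes the prior, the horizon, and two parameters
\begin{equation}\label{eq:K}
\eps\in(0,1],\qquad K\ge\max\{N,\ \log_2T,\ 50/\eps\}.
\end{equation}
It is given no bound on $B$. Set $h=\eps/50$, $\kappa=1+25h$ and $\ell=12\log K$. A tilde marks a quantity computed with prior precision $\kappa\Lambda_0$ in place of $\Lambda_0$. The following phases run until time $T$.

\medskip\noindent\bit{Initialization.} Let $A_0$ contain all arms. In round $r=0,1,\dots,\lceil\log_2(2K)\rceil$, set $g_r=2^{-r}$ and $v_r=h^2g_r^2/(2\ell)$, and play $\tilde w(A_r,v_r)$. Compute $\tilde\mu$ from the prior and the rewards of this round alone. For $i\in A_r$, put $\hat\Delta_i=\max_{j\in A_r}\tilde\mu_j-\tilde\mu_i$. Form $A_{r+1}$ by removing the arms with $\hat\Delta_i>g_r$, and keep their estimates $\hat\Delta_i$.

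Stop as soon as a single arm $k$, the \emph{candidate}, remains. Let $b$ be the sum of the allocations played. If several arms survive the last round, go to the fallback.

\medskip\noindent\bit{Planned exploration.} Let $\bar w$ solve~\eqref{eq:program} with $k$ in place of $i^*$ and $\bar\Delta_j=(1+2h)\hat\Delta_j$ in place of $\Delta_j$. Independently round each $\kappa\bar w_i$ to an adjacent integer $w_i'$ with mean $\kappa\bar w_i$. Discard all past rewards and play $b+w'$.

\medskip\noindent\bit{Monitoring.} Select arm $k$ repeatedly. For $t=1,2,4,\dots$, after the $2t$-th such selection, compute the posterior from the rewards received since initialization, and test whether
\begin{equation}\label{eq:test}
\tilde\mu_j+z_t\tilde\sigma_j\le\tilde\mu_k-z_t\tilde\sigma_k\quad\text{for all }j\ne k,\qquad z_t=\sqrt{2(\ell+\log t)}.
\end{equation}
At the first failure, go to the fallback.

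\medskip\noindent\bit{Fallback.} Discard the prior and all rewards. Select each arm once. Thereafter, select an arm maximizing $\bar m_i+\sqrt{2\log T/n_i}$, where $\bar m_i$ and $n_i$ are the empirical mean and the count within this phase.

\medskip
Elimination with fresh samples in each round follows~\cite{CKJ,LiS}. The pattern of estimating the gaps, playing an optimal allocation and retreating to a safe policy comes from~\cite{LS17}; see also~\cite{DM}.

\subsection{Regret analysis for the planned UCL algorithm}

We call a policy \emph{$(K,\lambda)$-robust} at horizon $T$ if, for every $m\in\real^N$ and every arm $i$ that is suboptimal under $m$,
\[
\expt_m[n_i(T)]\le K(1+\Delta_i^{-2})\,e^{\lambda B(m)^2/2}.
\]
When $K$ is at least of order $\log T$, this is a weak form of a guarantee like~\eqref{eq:old}. The number $\lambda$ records the exponent of the penalty.

Throughout, $c$ is a universal constant. The proofs give $c=2\cdot10^7$, which we have not tried to reduce.

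\begin{theorem}[\bit{Regret of the planned UCL algorithm}]\label{thm:upper}
For every prior and all parameters satisfying~\eqref{eq:K}, the planned UCL algorithm has the following properties.
\begin{enumerate}
\item[(i)] If the optimal arm is unique and $\dmin\ge1/K$, then
\[
R_T\le(1+\eps)\,\cC_T+\cE(c\eps^{-2}\log K)+\frac DK\,e^{(1+\eps)B^2/2}.
\]
\item[(ii)] For every $m$ with a suboptimal arm,
\[
R_T\le(1+\eps)\,\cL_T+c\eps^{-2}ND\log K+\frac DK\,e^{(1+\eps)B^2/2}.
\]
\item[(iii)] The algorithm is $(K^8,1+\eps)$-robust.
\end{enumerate}
\end{theorem}
\begin{proof}
See~\ref{app:upper}.
\end{proof}

\begin{remark}[\bit{Comparison with the earlier bound}]
For fixed $\eps$ and the smallest admissible $K$, we have $\log K=O(\log N+\log\log T)$. The leading term falls from $4a\cL_T$ to $(1+\eps)\cC_T$. For $\Lambda_0=\delta^2I$,
\begin{equation}\label{eq:diag}
\cC_T=\sum_{i\ne i^*}\Delta_i\Big(\frac{2\log T}{\Delta_i^2}-\delta^2\Big)_+,\qquad B=\delta\max_i|m_i-\mu_{0,i}|.
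\end{equation}
This has the form of the leading term in~\cite[Theorem~3]{SRL}, with $2$ in place of $8a$.

To compare penalties, put $y=\Lambda_0(m-\mu_0)$. If the prior variances are at most $1/\nu$, then for every $i$,
\[
B\le\|y\|_{\Sigma_0}\le\nu^{-1/2}\|y\|_1\le\beta_i\big/\sqrt{1+(\Lambda_0)_{ii}} .
\]
Running our algorithm with precision $\Lambda_0/a$ and $\eps<1/3$ gives the exponent $(1+\eps)B^2/(2a)\le2\beta_i^2/(3a)$. Both terms of~\eqref{eq:old} are thus improved at once. For larger prior variances, the precision $\Lambda_0(\Lambda_0+I)^{-1}\Lambda_0/a$ does the same, since by~\eqref{eq:B} its squared inaccuracy is at most $\|y\|_2^2/a\le\beta_i^2/a$. Because $c$ is large, these are improvements in the leading term and in the exponent, and need not be numerical improvements at short horizons. \oprocend
\end{remark}

\begin{remark}[\bit{Unknown horizon}]
The algorithm of~\cite{SRL} does not use $T$. Restarting ours on epochs of length $2^{2^q}$, $q=0,1,\dots$, removes the need for $T$. The logarithms of the lengths of the epochs begun by time $T$ sum to at most $4\log T$. The leading terms therefore sum to at most $4(1+\eps)\cL_T$, which is still below $4a\cL_T$ for $\eps\le1/3$. Proposition~\ref{prop:horizon} shows that some loss relative to $\cC_T$ is unavoidable. \oprocend
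\end{remark}

\section{Correlated Gaussian MAB Problem: Lower Bound}\label{sec:lower}

The same program bounds the regret of every robust policy from below, at each instance.

\begin{theorem}[\bit{Regret of robust policies}]\label{thm:lower}
Let $\eps\le1/2$ and $K$ satisfy~\eqref{eq:K}. Let $m$ have a unique optimal arm, with $\dmin\ge1/K$. Every $(K,1-\eps)$-robust policy satisfies
\[
R_T\ge(1-\eps)\,\cC_T-\cE\big(c\eps^{-2}(B^2+\log K)\big).
\]
More precisely, put $\bar n_i=\expt[n_i(T)]$ for $i\ne i^*$ and $\bar n_{i^*}=0$. There is an allocation $b$, depending only on $m$, the prior, $K$ and $\eps$, whose cost $\sum_i\Delta_ib_i$ is at most the remainder above, such that $\bar n/(1-\eps)+b$ is feasible in~\eqref{eq:program} whenever $R_T\le2K^3$.
\end{theorem}
\begin{proof}
See~\ref{app:lower}.
\end{proof}

\begin{corollary}[\bit{Optimal regret, uniformly over priors}]\label{cor:exact}
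Fix $m$ with a unique optimal arm. Let the prior depend on $T$ in any way such that $B^2=o(\log T)$. Then the least regret attainable by $(T^{o(1)},1)$-robust policies is $\cC_T+o(\log T)$.
\end{corollary}
\begin{proof}
Write $\cC_T(\Lambda_0)$ to show the dependence on the precision. Mixing an optimal allocation with the allocation $w_j=2\Delta_j^{-2}\log T$ and using~\eqref{eq:var} gives
\begin{equation}\label{eq:scale}
\cC_T(\lambda\Lambda_0)\le\lambda\,\cC_T(\Lambda_0)+(1-\lambda)\cL_T,\qquad0<\lambda\le1 .
\end{equation}
Choose $K$ with $B^2+\sqrt{\log T}\le\log K=o(\log T)$, and set $\eps=(\log K/\log T)^{1/3}$. For the upper bound, apply Theorem~\ref{thm:upper} with precision $\Lambda_0/(1+\eps)$. The resulting policy is $(K^8,1)$-robust for the original prior. For the lower bound, also take $K$ at least as large as the robustness constant of the policy, and apply Theorem~\ref{thm:lower} with precision $\Lambda_0/(1-\eps)$. In both cases, \eqref{eq:scale} and $d\le N$ bound all error terms by $O(\eps\log T)$.
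\end{proof}

\begin{remark}[\bit{The exact trade-off}]
Applied to $\lambda\Lambda_0$, the corollary says that the best regret compatible with a penalty $e^{\lambda B^2/2}$ is $\cC_T(\lambda\Lambda_0)+o(\log T)$. In particular, the exponent $B^2/2$ cannot be lowered while keeping the leading term. Indeed, for $\mu_0=m$ and $\delta^2=\dmax^{-2}\log T$, equation~\eqref{eq:diag} shows that every $\lambda<1$ adds a positive multiple of $\log T$ to the regret.

For a fixed prior, $1/\sigma_j^2(w)\le(\Lambda_0)_{jj}+w_j$ gives $\cC_T=\cL_T-O(1)$, and the Lai--Robbins constant is recovered. The uniformity over priors is what describes the horizons at which the prior still matters. \oprocend
\end{remark}

\section{Analytical Illustrations}\label{sec:examples}

\subsection{A cluster of correlated arms}

We take a clustered prior of the kind discussed in~\cite[Remark~6]{SRL}. All prior variances equal one. Arm $1$ is independent of the others, and arms $2,\dots,N$ have pairwise correlation $1-\tau$, where $0<\tau<1$ and $N\ge3$.

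\begin{proposition}[\bit{A gain of order $N$}]\label{prop:cluster}
Let $m=\mu_0=(0,-1,-2,\dots,-2)$, so that $\cL_T=N\log T$. For all sufficiently small $\tau$, the planned UCL algorithm satisfies
\[
R_T\le2(1+\eps)\log T+6c\eps^{-2}\log K+1 .
\]
The correlated UCL algorithm, with fixed tuning constants, satisfies
\[
\liminf_{T\to\infty}\ \liminf_{\tau\to0}\ \frac{\expt[n_2(T)]}{\log T}\ge2a(N-1).
\]
\end{proposition}
\begin{proof}
For $j\ge3$, we have $\sigma_j^2(se_2)\le2\tau+1/s$. Hence $(2\log T)e_2$ is feasible for small $\tau$, and $\cC_T\le2\log T$. Also $B=0$, $D=3$, and $d(v)\le2$ for $v>2\tau$. Theorem~\ref{thm:upper}(i) gives the first claim.

For the second claim, the initialization of~\cite{SRL} is empty. Fix the reward sequence of each arm. As $\tau\to0$, the indices converge for every history, and the limiting index of arm $2$ exceeds those of arms $3,\dots,N$ by one. The limiting rule thus compares
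\[
Q_1=\frac{\xi_1(n_1)}{1+n_1}+\frac{\gamma_t}{\sqrt{1+n_1}},\qquad
Q_2=-1+\frac{\xi_2(n_2)}{1+n_2}+\frac{\gamma_t\sqrt{N-1}}{\sqrt{1+n_2}} .
\]
Here $\xi_i(n)$ is the sum of the first $n$ noise terms of arm $i$, and $\gamma_t=\Phi^{-1}(1-1/(K_0t^a))\sim\sqrt{2a\log t}$. There are finitely many sequences of $T$ selections, so for small $\tau$ the run coincides with a run of the limiting rule under some tie-breaking.

Let $0<\alpha<2a(N-1)$, and suppose that such a run has $n_2(T)\le\alpha\log T$. For large $T$, arm $1$ is then selected at some time in $[T/2,T]$. By the strong law of large numbers, $Q_1=o(1)$ at that time, and $\max_{n\le\alpha\log T}|\xi_2(n)|/\sqrt{1+n}=o(\sqrt{\log T})$. Thus $Q_2\ge-1+\sqrt{2a(N-1)/\alpha}-o(1)>Q_1$, a contradiction. Almost surely, therefore, $n_2(T)>\alpha\log T$ for all large $T$ and all tie-breakings. Two applications of Fatou's lemma complete the proof.
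\end{proof}

For $N\ge6$, we have $2a(N-1)>8a$, so~\eqref{eq:old} cannot hold for all priors and horizons as stated. The last step of its proof omits the factor $\sum_j\rho_{ij}^2(t)$, which here is close to $N-1$.

The same prior shows how small $B$ can be. Draw $m$ from the prior, so that $m_1-\mu_{0,1}=\zeta_1$ and $m_j-\mu_{0,j}=\sqrt{1-\tau}\,\zeta_0+\sqrt\tau\,\zeta_j$ for $j\ge2$, with independent standard normal $\zeta_j$. For $i\ge2$, let $x=\Sigma(w)e_i$ and $y=\Lambda_0x=e_i-\diag(w)x$; both vanish at arm $1$. The matrix $\Lambda(w)$ is positive definite with nonpositive off-diagonal entries, so $x\ge0$ and $y_j\le0$ for $j\ne i$. The row sums of $\Lambda_0$ are positive, so $\sum_jy_j\ge0$. It follows that $\|y\|_1\le2y_i\le2\|y\|_2$. Since $\|x\|_{\Lambda_0}^2=(1-\tau)(\sum_jy_j)^2+\tau\|y\|_2^2$, the Cauchy--Schwarz inequality gives
\[
B^2\le\zeta_0^2+4\max_{j\ge1}\zeta_j^2 .
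\]
With high probability this is $O(\log N)$, uniformly in $\tau$, and a value of $K$ polynomial in $N$ absorbs the penalty. In comparison, the squared Mahalanobis error is about $N$, and $\beta_i\to\infty$ as $\tau\to0$.

\subsection{The role of the horizon}

The Lai--Robbins term can be attained without knowing $T$. This is no longer true of $\cC_T$.

\begin{proposition}[\bit{No policy is optimal at two horizons}]\label{prop:horizon}
Let $m=\mu_0=(0,-1,-300,-300)$. There are prior covariances, depending on $T$, such that any policies that are $(T^{o(1)},1)$-robust at horizon $T^3$ satisfy, for all large $T$,
\[
2R_T+R_{T^3}\ge7.32\log T\ge1.04\,(2\cC_T+\cC_{T^3}).
\]
\end{proposition}
\begin{proof}
Let $X,Y$ be independent standard normal variables. Let $\Sigma_0$ be $\tau I$ plus the covariance of $(Y/\sqrt T,\ X+Y,\ 30X,\ 30Y)$. Put $L=2\log T$, $p=900w_3$ and $q=900w_4$. An allocation costs $w_2+(p+q)/3$. The constraints of arms $3$ and $4$ hold if $p,q\ge0.02\log t$. At $\tau=0$, the constraint of arm $2$ is
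\begin{equation}\label{eq:four}
w_2+\Big(\frac1{1+p}+\frac1{1+q+t/T}\Big)^{-1}\ge2\log t .
\end{equation}
The choice $(w_2,p,q)=(1,0.01,0.01)L$ is feasible at horizon $T$. For fixed $\eta>0$ and large $T$, the choice $(1+\eta)(0,3,1.5)L$ is strictly feasible at horizon $T^3$, as one sees by treating $t\le TL^2$ and $t>TL^2$ separately. Taking $\tau>0$ small enough for each $T$ gives $2\cC_T+\cC_{T^3}\le(3.514+o(1))L$. This proves the second inequality.

For the first, we may assume $R_{T^3}\le4L$. Apply Theorem~\ref{thm:lower} at both horizons, with precision $\Lambda_0/(1-\eps)$ and with common $K$ and $\eps$ chosen as in Corollary~\ref{cor:exact}. We obtain feasible allocations $w\le w'$ with costs $R_T+o(L)$ and $R_{T^3}+o(L)$. Decreasing the prior covariance preserves feasibility. Both allocations therefore satisfy~\eqref{eq:four} with $2+p$ and $2+q$ in place of $1+p$ and $1+q$. Taking $t=T$ and $t=T^3$, respectively, gives
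\[
w_2+(p+q)/4\ge L-O(1),\qquad w_2'+p'\ge3L-O(1).
\]
The two costs are thus at least $4L/3-w_2/3-O(1)$ and $L+2w_2'/3-O(1)$. Since $w_2'\ge w_2$, we conclude that $2R_T+R_{T^3}\ge(11/3-o(1))L$.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:conclusions}

The value of a correlated Gaussian prior is given by the program~\eqref{eq:program}. Up to the stated remainders, an agent who accepts a penalty $e^{B^2/2}$ for an inaccurate prior can attain regret $\cC_T$ and no less.

Three questions remain. The first is the optimal regret when $B^2$ is of order $\log T$, where our bounds no longer match. The second is the best ratio to $\cC_T$ that is attainable without knowing the horizon. The third is whether an algorithm that reuses all its rewards can attain the same leading term with a remainder small enough for practical horizons.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

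We use the matrix Chernoff inequality~\cite[Theorem~1.1]{Tro} in the following form. If independent positive semidefinite $N\times N$ matrices $X_s$ satisfy $\|X_s\|\le v$ and $\sum_s\expt X_s=I$, then
\begin{equation}\label{eq:chernoff}
\prob\Big(\lambda_{\min}\Big(\sum_sX_s\Big)\le1-h\Big)\le Ne^{-h^2/(2v)} .
\end{equation}

Put $\Gamma=e^{\kappa B^2/2}\le e^{(1+\eps)B^2/2}$. For the precision $\kappa\Lambda_0$, the bound in Lemma~\ref{lem:cover} is $\Gamma e^{-L}$. By~\eqref{eq:K}, we have $K\ge50$, and $K$ bounds each of $N$, $\log T$, $1/h$, $\ell$, the number of rounds and the number of tests. For $0\le h\le1/50$,
\begin{equation}\label{eq:numbers}
\frac{(1+2h)^2}{(1-h)(1-7h)^2}\le\kappa,\qquad
\kappa\,\frac{1+2h}{1-2h}\le1+\eps,\qquad
\frac1{(1-2h)^2}\le1+\eps .
\end{equation}
Each left side is convex in $h$ and each right side is affine, so it suffices to check the endpoints.

In the analysis, we let the first two phases run to completion, and allow the monitoring and the fallback $T$ selections each. This can only increase the counts. We also draw all monitoring rewards in advance, so that every test is defined even if an earlier one fails. Conditionally on the past, each initialization round uses a fixed allocation. Conditionally on the initialization and the rounding, so does each test. Lemma~\ref{lem:cover} therefore applies to all of them.

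\medskip\noindent\bit{Step 1: Length of the first two phases.}
In every round, $g_r>1/(4K)$ and $1/v_r\le32K^5$. Lemma~\ref{lem:design} gives $|b|\le\sum_r4N/v_r\le171K^6$. Since $\bar\Delta_j>1/(4K)$, we have $\sum_j\bar\Delta_j\bar w_j\le\sum_{j\ne k}2\log T/\bar\Delta_j\le8K^3$. Hence $|\bar w|\le32K^4$ and $|w'|\le48K^4+K$. The first two phases and the first two monitoring selections thus take at most $7K^7$ steps.

\medskip\noindent\bit{Step 2: A suboptimal candidate.}
Suppose that $k$ is suboptimal. Passing test $t$ requires $\tilde\mu_{i^*}+z_t\tilde\sigma_{i^*}\le m_{i^*}$ or $\tilde\mu_k-z_t\tilde\sigma_k\ge m_k$. This has conditional probability at most $2\Gamma K^{-12}/t$. A pass leads to at most $2t$ selections before the next test or the end of the phase. The expected number of monitoring selections of a suboptimal candidate after the first test is therefore at most $4\Gamma K^{-11}$.

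\medskip\noindent\bit{Step 3: The fallback.}
This step is standard; see~\cite[Chapter~8]{LS20}. Let $U_{i,s}$ be the index of arm $i$ after $s$ rewards, and fix a suboptimal arm $i$. Then
\[
\prob\big(U_{i^*,s}\le m_{i^*}-h\Delta_i\text{ for some }s\big)\le\frac1T\sum_{s\ge1}e^{-sh^2\Delta_i^2/2}\le\frac2{Th^2\Delta_i^2}.
\]
Outside this event, each selection of $i$ after the first corresponds to a distinct $s$ with $U_{i,s}>m_{i^*}-h\Delta_i$. For $s>2\log T/((1-2h)\Delta_i)^2$, that inequality has probability at most $e^{-sh^2\Delta_i^2/2}$. Once started, the fallback thus selects $i$ at most
\[
1+\frac{2(1+\eps)\log T+4h^{-2}}{\Delta_i^2}\le1+\frac{5K^2}{\Delta_i^2}
\]
times in expectation. Its regret $F$ satisfies
\begin{equation}\label{eq:F}
F\le(1+\eps)\cL_T+4h^{-2}ND,\qquad F\le5K^3D .
\end{equation}
Steps 1--3 give
\[
\expt[n_i(T)]\le7K^7+4\Gamma K^{-11}+1+5K^2\Delta_i^{-2}\le K^8(1+\Delta_i^{-2})\Gamma,
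\]
which proves (iii).

\medskip\noindent\bit{Step 4: The good event.}
Let $G_1$ be the event that $|\tilde\mu_i-m_i|\le\sqrt{2\ell}\,\tilde\sigma_i$ for every arm in every executed round. Let $G_2$ be the event that the same holds at every test. Let $G_3$ be the event
\[
\tilde\Lambda(b+w')\succeq(1-h)V,\qquad\text{where }V=\tilde\Lambda(b+\kappa\bar w).
\]
If there is no candidate, $G_2$ and $G_3$ hold by convention.

Given the initialization, $V^{-1/2}\tilde\Lambda(b+w')V^{-1/2}$ has mean $I$. It is the sum of a fixed positive semidefinite matrix and independent Bernoulli multiples of the matrices $V^{-1/2}e_ie_i^\top V^{-1/2}$. These have norm $(V^{-1})_{ii}\le\tilde\sigma_i^2(b)\le v_0$, and the fixed matrix can be divided into equal pieces of norm at most $v_0$. By~\eqref{eq:chernoff}, $\prob(G_3^c)\le Ne^{-\ell}$. For $G=G_1\cap G_2\cap G_3$, a union bound gives
\begin{equation}\label{eq:bad}
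\prob(G^c)\le4NK\Gamma e^{-\ell}+Ne^{-\ell}\le5\Gamma K^{-10}.
\end{equation}

\medskip\noindent\bit{Step 5: Initialization on $G_1$.}
In round $r$, every arm of $A_r$ is estimated to within $\sqrt{2\ell v_r}=hg_r$. Hence no optimal arm is removed, and $|\hat\Delta_j-\Delta_j|\le2hg_r$ for $j\in A_r$. A removed arm has $\hat\Delta_j>g_r$, so
\begin{equation}\label{eq:gaps}
(1-2h)\hat\Delta_j\le\Delta_j\le(1+2h)\hat\Delta_j .
\end{equation}
A retained arm has $\Delta_j<2g_r$.

Let $H$ be the event that $G_1$ holds and a candidate is found. On $H$, the optimal arm is unique and equals $k$. Under the hypotheses of (i), we have $H=G_1$, because $2g_r\le1/K$ in the last possible round.

For $r\ge1$, all arms of $A_r$ have gap below $4g_r$. Such a round incurs regret only if $g_r>\dmin/4$. Put $d_*=d\big(h^2\min\{1,\dmin^2\}/(128\ell)\big)$. Since $\tilde d\le d$, Lemma~\ref{lem:design} gives
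\[
\sum_i\Delta_ib_i\le\frac{8\ell d_*}{h^2}\Big(\dmax+\sum_{r\ge1:\ g_r>\dmin/4}\frac4{g_r}\Big)
\le\frac{8\ell d_*}{h^2}\Big(\dmax+\frac{32}{\dmin}\Big).
\]
Playing $b$ twice thus costs at most $\cE(512\ell/h^2)$.

\medskip\noindent\bit{Step 6: Planned exploration on $H$.}
By~\eqref{eq:gaps}, $\Delta_j\le\bar\Delta_j\le\frac{1+2h}{1-2h}\Delta_j$. An optimizer of~\eqref{eq:program} is therefore feasible for the program that the algorithm solves. Averaging over the rounding and using~\eqref{eq:numbers}, the regret from $w'$ is
\[
\kappa\sum_{j\ne k}\Delta_j\bar w_j\le\kappa\sum_{j\ne k}\bar\Delta_j\bar w_j\le\kappa\,\frac{1+2h}{1-2h}\,\cC_T\le(1+\eps)\cC_T .
\]

\medskip\noindent\bit{Step 7: Every test passes on $H\cap G$.}
Fix a test $t$ and an arm $j\ne k$, removed in round $r$. Both $j$ and $k$ belong to $A_r$, and $b$ has been replayed. So at the test, $\tilde\sigma_j^2\le v_r$ and $\tilde\sigma_k^2\le v_r/(1+2tv_r)$. Since $\sqrt{2\ell v_r}\le h\hat\Delta_j$, the event $G_2$ and~\eqref{eq:gaps} give
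\[
\tilde\mu_k-\tilde\mu_j\ge\Delta_j-2h\hat\Delta_j\ge(1-4h)\hat\Delta_j .
\]
Next, $\log t\le\log(1/v_r)+tv_r\le\ell+tv_r$. Hence
\[
z_t^2\tilde\sigma_k^2\le\frac{2v_r(2\ell+tv_r)}{1+2tv_r}\le4\ell v_r,
\qquad\text{and so}\qquad z_t\tilde\sigma_k\le2h\hat\Delta_j .
\]
Finally, $G_3$ and $\kappa\le2$ show that the precision at the test satisfies
\[
\tilde\Lambda(b+w'+2te_k)\succeq(1-h)\kappa\,\Lambda(\bar w+te_k).
\]
The feasibility of $\bar w$ and~\eqref{eq:numbers} now give
\[
z_t\tilde\sigma_j\le\sqrt{2\ell}\,\tilde\sigma_j+\sqrt{2\log t}\,\tilde\sigma_j
\le h\hat\Delta_j+\frac{(1+2h)\hat\Delta_j}{\sqrt{(1-h)\kappa}}\le(1-6h)\hat\Delta_j .
\]
Thus $z_t(\tilde\sigma_j+\tilde\sigma_k)\le(1-4h)\hat\Delta_j\le\tilde\mu_k-\tilde\mu_j$, which is~\eqref{eq:test}.

\medskip\noindent\bit{Step 8: Summation.}
By Step 7, the fallback starts only on $(G_1\setminus H)\cup G^c$. We use Steps 5 and 6 on $G_1$, Step 1 on $G_1^c$, and Step 2 for the remaining monitoring selections. This yields
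\[
\begin{split}
R_T\le{}&\prob(H)(1+\eps)\cC_T+\prob(G_1\setminus H)F+\cE(512\ell/h^2)\\
&+\prob(G^c)(7K^7D+F)+4\Gamma K^{-11}D,
\end{split}
\]
where the first term is omitted if the optimal arm is not unique. By~\eqref{eq:F} and~\eqref{eq:bad}, the second line is at most $(35K^{-3}+25K^{-7}+4K^{-11})\Gamma D\le\Gamma D/K$. Under the hypotheses of (i), $G_1\setminus H$ is empty, and (i) follows. In general, $\cC_T\le\cL_T$, \eqref{eq:F} and $\cE(L)\le NDL$ give (ii). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the change-of-measure inequality of Garivier \emph{et al.}~\cite{GMS}. For every policy, every $u\in\real^N$, and every $[0,1]$-valued function $Y$ of the history up to time $s$,
\begin{equation}\label{eq:gms}
\frac12\sum_i\expt_m[n_i(s)]\,u_i^2\ \ge\ \expt_m[Y]\log\frac1{\expt_{m+u}[Y]}-\log2 .
\end{equation}
Since $\cC_T\le\cL_T\le2K^3$, it suffices to prove the feasibility statement. Assume $R_T\le2K^3$, and set $h=\eps/50$, $\lambda=1-\eps$ and $L_0=(B^2+\log K)/h^2$.

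\medskip\noindent\bit{Step 1: The allocation $b$.}
Let $A_0=\{j:\Delta_j\ge1\}$, and let $A_r=\{j:2^{-r}\le\Delta_j<2^{1-r}\}$ for $r\ge1$. Define
\[
b=\sum_rw\big(A_r,\,4^{-r}/(2L_0)\big).
\]
Then $b_{i^*}=0$, and Lemma~\ref{lem:design} gives $2L_0\sigma_j^2(b)\le\Delta_j^2$ for all $j\ne i^*$. A nonempty $A_r$ with $r\ge1$ has $2^r<2/\dmin$. With $d_*=d\big(\min\{1,\dmin^2\}/(32L_0)\big)$, the same lemma gives
\[
\sum_i\Delta_ib_i\le8L_0d_*\big(\dmax+8/\dmin\big)\le\cE(64L_0).
\]

\medskip\noindent\bit{Step 2: An alternative instance.}
Suppose that $\bar n/\lambda+b$ violates the constraint indexed by $(j,t)$. By Step 1, $\log t>L_0$, and in particular $t>K^{2500}$. Removing $b$ only increases variances, so $V=\Lambda(\bar n/\lambda+te_{i^*})$ satisfies $(V^{-1})_{jj}>\Delta_j^2/(2\log t)$. Define
\[
u=(1+2h)\Delta_j\,\frac{V^{-1}e_j}{(V^{-1})_{jj}} .
\]
Then $u_j=(1+2h)\Delta_j$ and
\begin{equation}\label{eq:u}
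\|u\|_V^2<2(1+2h)^2\log t\le3K .
\end{equation}
Hence $u_{i^*}^2\le3K/t\le K^{-4}\le h^2\Delta_j^2$. Under $m+u$, arm $i^*$ is therefore suboptimal, with gap at least $h\Delta_j\ge K^{-2}$.

\medskip\noindent\bit{Step 3: Change of measure.}
Let $s=\lfloor t/2\rfloor$, so that $t/3\le s\le\lambda t$, and let $Y=n_{i^*}(s)/s$. Under $m$,
\[
\expt_m[Y]\ge1-\frac{R_T}{s\dmin}\ge1-\frac{2K^4}s\ge\frac1{1+h}.
\]
Robustness gives $\expt_{m+u}[Y]\le6K^5t^{-1}e^{\lambda B(m+u)^2/2}$, and~\eqref{eq:B} gives
\[
B(m+u)^2\le(1+h)\|u\|_{\Lambda_0}^2+(1+1/h)B^2 .
\]
The left side of~\eqref{eq:gms} is at most $\frac\lambda2\big(\|u\|_V^2-\|u\|_{\Lambda_0}^2\big)$. When we substitute these bounds in~\eqref{eq:gms}, the terms in $\|u\|_{\Lambda_0}^2$ cancel and leave
\[
\log t\le\frac{\lambda(1+h)}2\|u\|_V^2+\frac{B^2}h+\log(24K^5).
\]
Now $\lambda(1+h)(1+2h)^2\le(1-50h)(1+6h)\le1-44h$. With~\eqref{eq:u}, this gives $44h\log t\le B^2/h+6\log K$. Thus $\log t\le L_0$, which contradicts Step 2. \qed

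\begin{thebibliography}{99}

\bibitem{LR} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22, 1985.

\bibitem{KCG} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On Bayesian upper confidence bounds for bandit problems. \emph{AISTATS}, 2012.

\bibitem{Kau} E.~Kaufmann. On Bayesian index policies for sequential resource allocation. \emph{Annals of Statistics}, 46:842--865, 2018.

\bibitem{Ats} A.~Atsidakou, B.~Kveton, S.~Katariya, C.~Caramanis, and S.~Sanghavi. Finite-time logarithmic Bayes regret upper bounds. \emph{NeurIPS}, 2023.

\bibitem{LL} C.-Y. Liu and L.~Li. On the prior sensitivity of Thompson sampling. \emph{ALT}, 2016.

\bibitem{RSL} P.~Reverdy, V.~Srivastava, and N.~E. Leonard. Modeling human decision making in generalized Gaussian multiarmed bandits. \emph{Proceedings of the IEEE}, 102:544--571, 2014.

\bibitem{SRL} V.~Srivastava, P.~Reverdy, and N.~E. Leonard. Correlated multiarmed bandit problem: Bayesian algorithms and regret analysis. arXiv:1507.01160, 2015.

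\bibitem{GL} T.~L. Graves and T.~L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM Journal on Control and Optimization}, 35:715--743, 1997.

\bibitem{LS17} T.~Lattimore and C.~Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017.

\bibitem{CMP} R.~Combes, S.~Magureanu, and A.~Proutiere. Minimal exploration in structured stochastic bandits. \emph{NeurIPS}, 2017.

\bibitem{DSK} R.~Degenne, H.~Shao, and W.~M. Koolen. Structure adaptive algorithms for stochastic bandits. \emph{ICML}, 2020.

\bibitem{WF} A.~Wagenmaker and D.~J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. \emph{COLT}, 2023.

\bibitem{WKJ} A.~Wagenmaker, J.~Katz-Samuels, and K.~Jamieson. Experimental design for regret minimization in linear bandits. \emph{AISTATS}, 2021.

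\bibitem{SJ} S.~Shekhar and T.~Javidi. Instance-dependent regret analysis of kernelized bandits. arXiv:2203.06297, 2022.

\bibitem{CL} W.~C. Cheung and L.~Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. \emph{ICML}, 2024.

\bibitem{Pre} A.~Prevost, T.~Mathieu, W.~Radji, and O.-A. Maillard. Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds. arXiv:2610.21582, 2026.

\bibitem{Vak} S.~Vakili, N.~Bouziani, S.~Jalali, A.~Bernacchia, and D.-S. Shiu. Optimal order simple regret for Gaussian process bandits. \emph{NeurIPS}, 2021.

\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem{KT} A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. \emph{Foundations and Trends in Machine Learning}, 5:123--286, 2012.

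\bibitem{CKJ} R.~Camilleri, J.~Katz-Samuels, and K.~Jamieson. High-dimensional experimental design and kernel bandits. \emph{ICML}, 2021.

\bibitem{LiS} Z.~Li and J.~Scarlett. Gaussian process bandit optimization with few batches. \emph{AISTATS}, 2022.

\bibitem{DM} K.~Dong and T.~Ma. Asymptotic instance-optimal algorithms for interactive decision making. \emph{ICLR}, 2023.

\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem{LS20} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{GMS} A.~Garivier, P.~M\'enard, and G.~Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 44:377--399, 2019.

\end{thebibliography}

\end{document}
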